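\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\eps}{\epsilon}

\title{Optimal stochastic approximation for CVaR-based variational inequalities without regularity of the costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many samples are needed to solve a strongly monotone variational inequality (VI) whose $n$ components are the conditional value-at-risk (CVaR), at level $\alpha\le 1/2$, of bounded random costs. No density, and no modulus of continuity of the costs, is assumed. For small relative accuracy $\eps$ and every $n\ge\log^2(1/(\alpha\eps))$, the answer is $\log m\,\log\log m/(\alpha\eps^2)$ up to absolute constants, where $m=\min\{n,1/\eps\}$. The upper bound uses a multilevel estimator that flattens the kink of the CVaR functional. With this estimator, the projected algorithm converges almost surely to the exact solution of a strictly monotone VI while drawing one sample per iteration in expectation, and it is optimal in high dimension. A variable-metric algorithm covers the lower dimensions. The lower bound applies to all adaptive randomized algorithms. It shows that solving the VI is strictly harder than estimating its map at a point.
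\end{abstract}

\section{Introduction}

When agents rank uncertain costs by their conditional value-at-risk (CVaR), their equilibria are often described by a variational inequality (VI) with one CVaR in each component. Risk-averse traffic assignment is the standard example. The cost distributions are rarely known, and so the equilibrium has to be computed from observed or simulated costs. The CVaR is a nonlinear function of the distribution, which means that sampling errors do not average out along the iterations of an algorithm as they do for expected costs. We ask how many samples this nonlinearity costs, and answer the question up to a constant factor.

\subsubsection*{Literature review}
Verbree and Cherukuri~\cite{VC22} analyze stochastic approximation (SA) schemes driven by the empirical CVaR. For a continuous, strictly monotone map on a compact convex set, they show in \cite[Proposition IV.1]{VC22} that the projected scheme approaches a prescribed neighborhood of the solution if all batches are large enough. They leave finite-time guarantees and sample complexity open. Their earlier paper~\cite{VC20} obtains exact convergence when the batch size tends to infinity. Under strong monotonicity it also gives a sufficient batch size per iteration, which grows like the inverse fourth power of the radius of the neighborhood. Sample average approximation is treated in~\cite{C22} for Lipschitz costs. In the normalization used below, the general bound there asks for about $n/(\alpha\eps^2)$ scenarios, up to logarithms. Rates for a different problem, in which the map consists of gradients of CVaRs, appear in~\cite{WSZJ24}.

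The usual remedy for bias is randomized multilevel Monte Carlo~\cite{BG15,RG15} with antithetic differences, see e.g.~\cite{GH19}. Levy et al.~\cite{LCDS20} use it for CVaR minimization and lose a squared logarithm. The same recipe applied to our problem gives a bound of order $\log^2(1/\eps)/(\alpha\eps^2)$, and we regard this as the benchmark to beat. Minimax costs of the related scalar problem of estimating a nested expectation are studied in~\cite{N26}.

Our proofs borrow several other ideas. The estimator uses the firm thresholding function of~\cite{GB97}. The analysis of the projected iteration follows standard lines~\cite{NJLS09}. Subgradient steps and Shor's space dilation were combined, for exact oracles, in~\cite{RN23}. Confidence boosting and hard instances built from maxima of affine functions go back to~\cite{NY83}. Symmetric priors that hide an absolute value are familiar from the estimation of nonsmooth functionals~\cite{LNS99,CL11}, and we use them in a reduction of Assouad type~\cite{T09}.

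\subsubsection*{Statement of Contributions}
We assume only that the costs are bounded and that the map of the VI is continuous and suitably monotone. Our \emph{first contribution} is an $L$-level estimator of the CVaR for which the product of variance and expected cost is of order $L\log L/\alpha$ for every distribution. The usual construction gives $L^2/\alpha$. Our \emph{second contribution} strengthens \cite[Proposition IV.1]{VC22}. With the new estimator, the projected algorithm converges to the solution itself, uses one sample per iteration in expectation, and has explicit rates. Our \emph{third contribution} is a variable-metric algorithm that needs fewer levels when the dimension is small compared with $1/\eps$. Our \emph{fourth contribution} is a matching lower bound for all algorithms. Together these give our main result, Theorem~\ref{th:main}: for $\alpha\le1/2$, small $\eps$, and $n\ge\log^2(1/(\alpha\eps))$, the sample complexity has the exact order
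\[
 \frac{\log m\,\log\log m}{\alpha\eps^2},\qquad m=\min\{n,1/\eps\}.
\]
Thus the squared logarithm is not optimal, and neither of the two remaining logarithmic factors can be removed.

\section{Preliminaries}

\subsubsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $[x]^+=\max\{x,0\}$. The vector of ones is $\mathbf 1$, the Euclidean norm is $\norm{\cdot}$, and $\norm{x}_A^2=x^\top Ax$ for positive definite $A$. The projections onto $\HH$ in these two norms are $\Pi_\HH$ and $\Pi_\HH^A$. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Logarithms are natural unless a base is shown, and
\[
 \Lambda(x):=\log(16+x)\,\log\log(16+x),\qquad x\ge0.
\]

\subsubsection{Variational inequalities}
Let $\HH\subset\real^n$ be nonempty, compact and convex, with diameter $D$, and let $F:\HH\to\real^n$ be continuous. Then $\VI(\HH,F)$ has a solution, that is, a point $h^*\in\HH$ with $F(h^*)^\top(h-h^*)\ge0$ for all $h\in\HH$. We call $F$ \emph{$\mu$-strongly monotone} if $(F(x)-F(y))^\top(x-y)\ge\mu\norm{x-y}^2$ on $\HH$, where $\mu>0$. It is \emph{monotone} if the left side is nonnegative, and \emph{strictly monotone} if the left side is positive for $x\ne y$. Strict monotonicity makes $h^*$ unique, and strong monotonicity gives
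\begin{equation}\label{eq:strong}
 F(h)^\top(h-h^*)\ge\mu\norm{h-h^*}^2,\qquad h\in\HH.
\end{equation}
For monotone $F$ we measure the error by $\Gap(h):=\max_{u\in\HH}F(u)^\top(h-u)$.

\subsubsection{Conditional Value-at-Risk}
For $\alpha\in(0,1]$, let $\CVaR_\alpha[Z]:=\inf_{\eta\in\real}\{\eta+\alpha^{-1}\Eb[Z-\eta]^+\}$. This functional is positively homogeneous and commutes with adding constants. Suppose $|Z|\le1$ and put $S(t)=\Pb(Z>t)$. The infimum can be restricted to $\eta\in[-1,1]$, where the objective equals $-1+\alpha^{-1}(\int_{-1}^\eta\alpha\,dt+\int_\eta^1S(t)\,dt)$. Since $S$ is nonincreasing,
\begin{equation}\label{eq:cvar}
 \CVaR_\alpha[Z]=-1+\frac1\alpha\int_{-1}^1\min\{S(t),\alpha\}\,dt .
\end{equation}

\subsubsection{Confidence boosting}
The \emph{majority center} of $y_1,\dots,y_m\in\real^n$ is a point of this list that minimizes the radius of the smallest closed ball around it containing more than half of the list. The following fact is classical~\cite{NY83}.

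\begin{lemma}[Majority center]\label{le:boost}
Let $y_1,\dots,y_m$ be independent, with $\Pb(\norm{y_j-y}\le\rho)\ge3/4$ for every $j$. Then their majority center is within $3\rho$ of $y$ with probability at least $1-e^{-m/8}$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, with the stated probability more than half of the points are within $\rho$ of $y$. The minimal radius is then at most $2\rho$, and the corresponding ball contains one of these points.
\end{proof}

\section{Problem statement and motivating example}

Let $\xi$ be a random element and let $C=(C_1,\dots,C_n)$ be a measurable function of $(h,\xi)$, $h\in\HH$. Define
\[
 F_i(h):=\CVaR_\alpha[C_i(h,\xi)],\qquad i\in[n].
\]
Throughout, $\HH$ is nonempty, compact and convex, $F$ is continuous, and $|C_i|\le1$. Boundedness of the costs is the condition offered in~\cite{VC22} to guarantee bounded estimation errors, and the value $1$ is a choice of units.

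To draw a \emph{sample}, an algorithm chooses $h\in\HH$ and observes the whole vector $C(h,\xi)$ for a fresh independent copy of $\xi$. Algorithms may be adaptive and randomized. They know $\HH$, $\alpha$, and the modulus $\mu$ when $F$ is strongly monotone. In that case \eqref{eq:strong} and $\norm{F}\le\sqrt n$ show that every point of $\HH$ is within $\sqrt n/\mu$ of $h^*$. We therefore call $\hat h$ an \emph{$\eps$-solution} if
\[
 \norm{\hat h-h^*}\le\eps\sqrt n/\mu .
\]
The \emph{sample complexity} $T^*(n,\alpha,\eps)$ is the infimum of the numbers $T$ with the following property: some algorithm, on every strongly monotone instance with these $n$ and $\alpha$, draws at most $T$ samples in expectation and returns an $\eps$-solution with probability at least $3/4$.

\subsection{Routing with random incidents}
In the routing games of~\cite{VC22}, $h$ lists the flows on $n$ paths, $C_i$ is the travel time on path $i$, and the solutions of $\VI(\HH,F)$ are the risk-averse Wardrop equilibria. Suppose that a path is either clear, slowed, or blocked, with probabilities that depend on the flow. The travel time then has atoms. Its value-at-risk jumps when the probability of a delay crosses $\alpha$, even though the CVaR varies continuously. Analyses that rely on a density at the quantile, or on Lipschitz sample costs, do not apply here. Three-valued costs of this kind also drive our lower bound.

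\section{Stochastic approximation algorithms for solving $\VI(\HH,F)$}

We first construct the estimator and then use it in two algorithms.

\subsection{Flattened multilevel estimator}
The bias of the empirical CVaR comes from the kink of $p\mapsto\min\{p,\alpha\}=(p+\alpha-|p-\alpha|)/2$ in~\eqref{eq:cvar}. For $\tau\ge0$, let
\[
 \chi_\tau(d):=2[d-\tau]^+-[d-2\tau]^+,\qquad
 \psi_\tau(p):=\tfrac12\big(p+\alpha-\chi_\tau(|p-\alpha|)\big).
\]
The function $\psi_\tau$ equals $(p+\alpha)/2$ when $|p-\alpha|\le\tau$, and it equals $\min\{p,\alpha\}$ when $|p-\alpha|\ge2\tau$. Neither expression depends on $\tau$, which will make most level differences vanish exactly. Since $d-\tau\le\chi_\tau(d)\le d$ for $d\ge0$,
\begin{equation}\label{eq:psi}
 0\le\psi_\tau(p)-\min\{p,\alpha\}\le\tau/2 .
\end{equation}
For a batch $B$ of samples at $h$, let $\widehat S_i(t)$ be the fraction of them whose $i$-th entry exceeds $t$, and put
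\[
 Y_i(\tau,B):=-1+\frac1\alpha\int_{-1}^1\psi_\tau\big(\widehat S_i(t)\big)\,dt .
\]
This is computed by sorting, and $Y_i(0,B)$ is the empirical CVaR. Given an integer $L\ge3$ and $r\in(0,1]$, set
\[
 N_0:=\Big\lceil\frac{72\log L}{\alpha r^2}\Big\rceil,\qquad N_l:=4^lN_0,\qquad\tau_l:=\alpha r2^{-l}.
\]
Let $B_l$ denote a fresh batch of $N_l$ samples at $h$. For $l\ge1$, split it into quarters $B_l^1,\dots,B_l^4$ and define
\[
 U_l:=Y(\tau_l,B_l)-\frac14\sum_{j=1}^4Y(\tau_{l-1},B_l^j).
\]
Put $U_0:=0$. Draw an independent $J\in\{0,\dots,L\}$ with $\Pb(J=l)=4^{-l}/L$ for $l\in[L]$. The \emph{flattened estimator} is
\begin{equation}\label{eq:est}
 \Fhat^{L,r}(h):=Y(\tau_0,B_0)+L\,4^JU_J .
\end{equation}
Only the batches that occur in~\eqref{eq:est} are drawn.

\begin{lemma}[Cost, bias and variance of~\eqref{eq:est}]\label{le:est}
The estimator draws $2N_0$ samples in expectation, and for every $h\in\HH$,
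\[
 \norm{\Eb\Fhat^{L,r}(h)-F(h)}\le3\sqrt n\,r2^{-L},\qquad
 \Eb\norm{\Fhat^{L,r}(h)-F(h)}^2\le64^2\,nLr^2 .
\]
\end{lemma}
\begin{proof}
The expected cost is $N_0+\sum_{l=1}^LN_l4^{-l}/L=2N_0$. Fix $i\in[n]$. For $x\ge0$ and $p>0$ we have
$|\min\{x,\alpha\}-\min\{p,\alpha\}|\le|x-p|\min\{1,\alpha/p\}$.
If $x$ is the mean of $N$ independent Bernoulli$(p)$ variables, the root mean square of the left side is thus at most $\sqrt{\alpha/N}$. By \eqref{eq:cvar}, \eqref{eq:psi} and Minkowski's inequality, a batch $B$ of size $N$ satisfies
\begin{equation}\label{eq:plug}
 \big(\Eb|Y_i(\tau,B)-F_i(h)|^2\big)^{1/2}\le\frac2{\sqrt{\alpha N}}+\frac\tau\alpha .
\end{equation}
For $(\tau_l,B_l)$ the right side is at most $3r2^{-l}$. The means of the $U_l$ telescope, so $\Eb\Fhat^{L,r}(h)=\Eb Y(\tau_L,B_L)$. This proves the bias bound.

For the variance, fix $t$ and let $p=\Pb(C_i(h,\xi)>t)$ and $d=|p-\alpha|$. At level $l\in[L]$, let $p_1,\dots,p_4$ be the values of $\widehat S_i(t)$ on the four quarters, let $\bar p$ be their mean, and put
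\[
 e_l(t):=\psi_{\tau_l}(\bar p)-\frac14\sum_{j=1}^4\psi_{2\tau_l}(p_j),\qquad
 M:=\max_j|p_j-p|,\qquad a_l:=\tfrac12\max\{\tau_l,d\}.
\]
By~\eqref{eq:psi}, $|e_l(t)|\le\tau_l+2M$.

Suppose first that $M\le a_l$. If $d\le\tau_l/2$, then $p_1,\dots,p_4,\bar p$ are all within $\tau_l$ of $\alpha$. If $d\ge8\tau_l$, they are all on the same side of $\alpha$, at distance at least $4\tau_l$. In both cases $\psi_{\tau_l}$ and $\psi_{2\tau_l}$ agree with a single affine function at these points, and so $e_l(t)=0$. At most four levels satisfy $\tau_l/2<d<8\tau_l$, and for those $|e_l(t)|\le9\tau_l$.

If $M>a_l$, then $|e_l(t)|\le4M$. For $s\ge a_l$ we have $p\le\alpha+2s$, and therefore $2p+2s/3\le2\alpha+5s\le9s\alpha/\tau_l$. Also $N_{l-1}\tau_l^2\ge18\alpha\log L$. Bernstein's inequality gives
\[
 \Pb(M>s)\le8\exp\Big(-\frac{N_{l-1}s^2}{2p+2s/3}\Big)\le8L^{-2s/\tau_l},\qquad s\ge a_l .
\]
As $2a_l\ge\tau_l$ and $L\ge3$, it follows that $\Pb(M>\max\{s,a_l\})\le8L^{-1}\exp(1-2s/\tau_l)$ for all $s\ge0$. Integration against $2s\,ds$ yields $\Eb[M^2;M>a_l]\le11\tau_l^2/L$. Since $4^l\tau_l^2=\alpha^2r^2$, the two cases together give
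\[
 \sum_{l=1}^L4^l\,\Eb e_l(t)^2\le(4\cdot81+16\cdot11)\alpha^2r^2=500\alpha^2r^2 .
\]
Now $(U_l)_i=\alpha^{-1}\int_{-1}^1e_l(t)\,dt$, so the Cauchy--Schwarz inequality gives $\sum_l4^l\Eb(U_l)_i^2\le2000r^2$. We conclude that
\[
 \Eb|\Fhat^{L,r}_i(h)-F_i(h)|^2\le2(3r)^2+2L\sum_{l=1}^L4^l\Eb(U_l)_i^2\le64^2Lr^2 ,
\]
and summing over $i$ completes the proof.
\end{proof}

\subsection{Projected algorithm}
Choose $h^1\in\HH$, step-sizes $\gamma^k>0$, and integers $L_k\ge3$. Let $p_k:=1/(2\lceil72\alpha^{-1}\log L_k\rceil)$. At iteration $k$, toss a coin with success probability $p_k$. On success put $G^k=p_k^{-1}\Fhat^{L_k,1}(h^k)$. Otherwise draw no samples and put $G^k=0$. The \emph{projected algorithm} is
\begin{equation}\label{eq:proj}
 h^{k+1}=\Pi_\HH(h^k-\gamma^kG^k).
\end{equation}
By Lemma~\ref{le:est}, each iteration draws exactly one sample in expectation. Writing $\Eb_k$ for expectation given the past, the lemma also gives, for an absolute constant $c_0$,
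\begin{equation}\label{eq:moments}
 \norm{\Eb_kG^k-F(h^k)}\le b_k:=3\sqrt n\,2^{-L_k},\qquad
 \Eb_k\norm{G^k}^2\le v_k:=\frac{c_0nL_k\log L_k}{\alpha}.
\end{equation}

\begin{proposition}[Exact convergence and rates of the projected algorithm~\eqref{eq:proj}]\label{pr:proj}
The following hold.
\begin{enumerate}
\item[(i)] Let $F$ be strictly monotone. If $\sum_k\gamma^k=\infty$, $L_k\to\infty$, and $\sum_k(\gamma^k)^2L_k\log L_k<\infty$, then $h^k\to h^*$ with probability one.
\item[(ii)] Let $F$ be $\mu$-strongly monotone. With $\gamma^k=2/(\mu(k+1))$ and $L_k=\lceil\log_2(8+\alpha k)\rceil$, part (i) applies, and for all $k\ge1$,
\[
 \Eb\norm{h^{k+1}-h^*}^2\lesssim\frac{n\,\Lambda(\alpha k)}{\mu^2\alpha k}.
\]
\item[(iii)] Let $F$ be monotone and fix $T\ge1$. With $L_k=\lceil\log_2(8+\alpha T)\rceil$ and $\gamma^k=D/\sqrt{v_1T}$ for all $k$, the mean $\bar h$ of $h^1,\dots,h^T$ satisfies
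$\Eb\Gap(\bar h)\lesssim D\sqrt{n\Lambda(\alpha T)/(\alpha T)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $M^k=G^k-\Eb_kG^k$. Projections are nonexpansive, so for every $u\in\HH$,
\begin{equation}\label{eq:step}
 \norm{h^{k+1}-u}^2\le\norm{h^k-u}^2-2\gamma^k(G^k)^\top(h^k-u)+(\gamma^k)^2\norm{G^k}^2 .
\end{equation}

(i) Let $V_k=\norm{h^k-h^*}^2$ and $W(h)=F(h)^\top(h-h^*)\ge0$. Then
\[
 V_{k+1}\le V_k-2\gamma^k\big(W(h^k)-Db_k\big)+\zeta_k,\qquad
 \zeta_k:=(\gamma^k)^2\norm{G^k}^2-2\gamma^k(M^k)^\top(h^k-h^*).
\]
Since $\sum_k(\gamma^k)^2v_k<\infty$, the series $\sum_k\zeta_k$ is the sum of a nonnegative series with finite mean and an $L^2$-bounded martingale. It converges almost surely. Fix such an outcome and $\eta>0$. By strict monotonicity, continuity and compactness, there is $w>0$ such that $W(h)\ge w$ whenever $\norm{h-h^*}^2\ge\eta$. Choose $k_0$ so that $Db_k\le w/2$, $2\gamma^kDb_k\le\eta$, and $|\zeta_j+\dots+\zeta_k|\le\eta$ for all $k\ge j\ge k_0$. Because $\sum_k\gamma^k=\infty$, some $k_1\ge k_0$ has $V_{k_1}<\eta$. For $k>k_1$, let $j<k$ be the last index with $V_j<\eta$. The drift terms at the indices strictly between $j$ and $k$ are nonpositive, and so
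$V_k\le V_j+2\gamma^jDb_j+\zeta_j+\dots+\zeta_{k-1}\le3\eta$. Hence $V_k\to0$.

(ii) Use \eqref{eq:strong}, \eqref{eq:moments}, \eqref{eq:step} and $2b_k\sqrt{V_k}\le\mu V_k+b_k^2/\mu$ to get
\[
 \Eb V_{k+1}\le\frac{k-1}{k+1}\,\Eb V_k+\frac{\gamma^kb_k^2}{\mu}+(\gamma^k)^2v_k .
\]
Here $b_k^2\le9n/(\alpha(k+1))$ and $v_k\lesssim n\Lambda(\alpha k)/\alpha$. Therefore
$k(k+1)\Eb V_{k+1}-(k-1)k\,\Eb V_k\lesssim n\Lambda(\alpha k)/(\mu^2\alpha)$.
Summing these inequalities proves the claim, as $\Lambda$ is increasing.

(iii) We may assume $D>0$. Monotonicity gives $F(u)^\top(\bar h-u)\le T^{-1}\sum_kF(h^k)^\top(h^k-u)$. Summing~\eqref{eq:step} with $\gamma=\gamma^k$ and maximizing over $u$, we find
\[
 T\Gap(\bar h)\le\frac{D^2}{2\gamma}+\frac\gamma2\sum_k\norm{G^k}^2+TDb_1-\sum_k(M^k)^\top(h^k-h^1)+D\Big\|\sum_kM^k\Big\| .
\]
Taking expectations yields $\Eb\Gap(\bar h)\le2D\sqrt{v_1/T}+Db_1$, which has the stated order.
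\end{proof}

Every square-summable sequence $\{\gamma^k\}$ admits a sequence $L_k\to\infty$ that grows slowly enough for (i). Part (i) thus covers all step-sizes allowed in~\cite{VC22}. By part (ii) and Markov's inequality, an expected number of samples of order $\Lambda(1/\eps)/(\alpha\eps^2)$ suffices for an $\eps$-solution. We next improve on this when $n$ is small compared with $1/\eps$.

\subsection{Variable-metric algorithm}
A method that takes $K$ steps needs only about $\log K$ levels in~\eqref{eq:est}. We would therefore like to take few, accurate steps. Since $F$ has no Lipschitz constant, this is possible only if the metric is adapted to the directions in which $F$ is large.

We need one auxiliary estimate. Let $0<\sigma\le\sqrt{2n}$ and $\zeta\in(0,1/2)$. By~\eqref{eq:plug}, the vector of empirical CVaRs of $\lceil144n/(\alpha\sigma^2)\rceil$ samples is within $\sigma/3$ of $F(h)$ with probability at least $3/4$. Lemma~\ref{le:boost} then produces $g\in[-1,1]^n$ with $\Pb(\norm{g-F(h)}>\sigma)\le\zeta$, from $\lesssim n\log(1/\zeta)/(\alpha\sigma^2)$ samples. We call $g$ a \emph{$\sigma$-estimate} of $F(h)$, and say that it \emph{fails} if $\norm{g-F(h)}>\sigma$.

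Fix $\eps\in(0,1/2]$. A \emph{stage} receives a point $x\in\HH$ and a number $\theta\in[\eps,1]$. Its parameters are
\begin{gather*}
 c=10^{-5},\qquad\rho=\frac{\theta\sqrt n}\mu,\qquad b=20\rho,\qquad
 \beta=\frac{c^2}{n\log(2/\eps)},\qquad K=\big\lceil\min\{\beta^{-4},(c\theta)^{-2}\}\big\rceil,\\
 \sigma=c\theta\sqrt{nK},\qquad\gamma=\frac1{c\mu K},\qquad\zeta=\frac1{100K},\qquad
 L=\lceil\log_2K\rceil,\qquad r=\frac{\sigma}{64\sqrt{nL}} .
\end{gather*}
Note that $\sigma^2\le2n$ and $r\le1$. Starting from $A=I$, the stage repeats the following, always with fresh samples, until it has made $K$ SA steps.
\begin{enumerate}
\item Compute a $\sigma$-estimate $\tilde g$ of $F(x)$.
\item If $\norm{\tilde g}_{A^{-1}}\le3\sigma$, make the \emph{SA step}
$x\leftarrow\Pi_\HH^A\big(x-\gamma A^{-1}\Fhat^{L,r}(x)\big)$.
\item Otherwise compute a $\beta\sigma$-estimate $g$ of $F(x)$. If $\norm g_{A^{-1}}<\sigma$, abort and return $x$. If not, put $u=g/\norm g_{A^{-1}}$ and make the \emph{dilation step}: first $A\leftarrow A+\beta uu^\top$, and then $x\leftarrow\Pi_\HH^A(x-\beta bA^{-1}u)$.
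\end{enumerate}
The stage returns the mean $\bar x$ of the points $x^1,\dots,x^K$ from which the SA steps were made.

The \emph{variable-metric algorithm} starts anywhere in $\HH$ and sets $\bar\jmath=\lceil\log_2(1/\eps)\rceil$. In round $j=0,\dots,\bar\jmath-1$, it runs $24(\bar\jmath-j)$ independent stages from the current point with $\theta=2^{-j}$, and moves to the majority center of their outputs.

\begin{proposition}[Sample complexity of the variable-metric algorithm]\label{pr:metric}
Let $F$ be $\mu$-strongly monotone, $\alpha\in(0,1]$ and $\eps\in(0,1/2]$. The algorithm returns an $\eps$-solution with probability at least $9/10$, and its expected number of samples is
\[
 \lesssim\frac{\Lambda\big(\min\{1/\eps,\;n\log(2/\eps)\}\big)}{\alpha\eps^2}.
\]
\end{proposition}
\begin{proof}
We first bound the cost of a stage. Always $A\succeq I$, so $\norm\cdot_{A^{-1}}\le\norm\cdot\le\norm\cdot_A$. If $(c\theta)^{-2}\le\beta^{-4}$, then $\sigma\ge\sqrt n\ge\norm{\tilde g}$ and instruction 3) is never reached. Otherwise $K\ge\beta^{-4}$. Each dilation multiplies $\det A$ by $1+\beta$ and adds $\beta\norm u^2\le\beta n/\sigma^2\le1/(\eps^2K)$ to the trace of $A$. After $q\le K$ dilations, the inequality of arithmetic and geometric means gives
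\[
 (1+\beta)^q\le(1+\eps^{-2})^n\le(2/\eps)^{2n},\qquad\text{and so}\qquad q\le Q:=4c^2\beta^{-2}.
\]
Since $Q+1\le\beta^{-2}\le K$, the number of dilations never exceeds $Q$, and instruction 3) is reached at most $\beta^{-2}$ times.

In either case the stage computes at most $3K$ estimates $\tilde g$ and $g$, and they use $\lesssim Kn\log K/(\alpha\sigma^2)$ samples in total. By Lemma~\ref{le:est}, the SA steps use $\lesssim KnL\log L/(\alpha\sigma^2)$ samples in expectation. Whatever its input, a stage therefore has expected cost
\begin{equation}\label{eq:stagecost}
 \lesssim L\log L/(\alpha\theta^2).
\end{equation}

Next we show that if the input is within $\rho$ of $h^*$, then $\norm{\bar x-h^*}\le\rho/6$ with probability at least $9/10$. After $k$ SA steps and $q$ dilations, consider the Lyapunov function
\[
 V:=\norm{x-h^*}_A^2+\gamma\mu\sum_{j=1}^k\norm{x^j-h^*}^2+26\rho^2\Big(1-\frac kK\Big)+4\beta^2b^2(Q-q).
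\]
It is nonnegative, and its initial value is at most $27\rho^2+6400c^2\rho^2\le28\rho^2$. Freeze $V$ just before the first update at which $V>b^2$ or one of the current estimates $\tilde g,g$ has failed. We check that the frozen process is a supermartingale. In doing so, we condition on the past and on the current estimates.

In an SA step, $\norm{F(x)}_{A^{-1}}\le4\sigma$. By Lemma~\ref{le:est}, $\Fhat^{L,r}(x)$ has mean square error at most $\sigma^2$ and bias at most $\sigma/\sqrt K=c\mu\rho$. In particular $\Eb\norm{\Fhat^{L,r}(x)}_{A^{-1}}^2\le25\sigma^2$. By~\eqref{eq:strong} and nonexpansiveness of $\Pi_\HH^A$ in $\norm\cdot_A$, the expected increase of $\norm{x-h^*}_A^2$ is at most
\[
 -2\gamma\mu\norm{x-h^*}^2+2\gamma c\mu\rho\norm{x-h^*}+25\gamma^2\sigma^2
 \le-\gamma\mu\norm{x-h^*}^2+\frac{26\rho^2}K .
\]
Here we used $\gamma\mu c^2\rho^2\le\rho^2/K$ and $\gamma^2\sigma^2=\rho^2/K$. So $V$ does not increase in expectation.

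In instruction 3), $\norm g_{A^{-1}}>3\sigma-\sigma-\beta\sigma\ge\sigma$, so the stage does not abort. Let $s=u^\top(x-h^*)$. Then $s\le\norm{x-h^*}_A\le b$. Since $F(x)^\top(x-h^*)\ge0$, also $s\ge-\beta\norm{x-h^*}\ge-\beta b$. Updating $A$ and $x$ increases $\norm{x-h^*}_A^2$ by at most $\beta s^2-2\beta bs+\beta^2b^2$. This convex function of $s$ is at most $4\beta^2b^2$ at both ends of $[-\beta b,b]$. So $V$ does not increase.

By the maximal inequality for nonnegative supermartingales, the frozen process exceeds $b^2=400\rho^2$ with probability at most $0.07$. Some estimate fails with probability at most $3K\zeta=0.03$. Outside these two events the stage ends with $V\le b^2$, and then
\[
 \norm{\bar x-h^*}^2\le\frac1K\sum_{j=1}^K\norm{x^j-h^*}^2\le\frac{b^2}{\gamma\mu K}=400c\rho^2\le\frac{\rho^2}{36}.
\]

Finally, the initial point of the algorithm is within $\sqrt n/\mu$ of $h^*$. By Lemma~\ref{le:boost}, round $j$ halves the bound $2^{-j}\sqrt n/\mu$ on the distance, except with probability $e^{-3(\bar\jmath-j)}$. These probabilities sum to less than $1/10$. In every round $K\lesssim\min\{\eps^{-2},(n\log(2/\eps))^4\}$. The cost bound now follows from~\eqref{eq:stagecost} and $\sum_j(\bar\jmath-j)4^j\lesssim\eps^{-2}$.
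\end{proof}

\section{Optimality of the algorithms}

We now show that no algorithm does better. The hard instances hide small quantities at $L$ different scales in the kink of the CVaR. Throughout this section $\alpha\le1/2$.

\subsection{A scalar testing problem}
For $|\theta|\le1$, let $P_\theta$ be the law on $\{-1,0,1\}$ with $P_\theta(\pm1)=\alpha(1\pm\theta)/2$. Its density with respect to $P_0$ is $x\mapsto1+\theta x$. We convert $X\sim P_\theta$ into a cost $Z$ by a randomized rule that does not involve $\theta$:
\begin{itemize}
\item if $X=1$, then $Z=-\frac1{16}$;
\item if $X=-1$, then $Z$ is $-\frac9{16}$ or $\frac3{16}$ with equal probabilities;
\item if $X=0$, then $Z=-\frac1{16}$ with probability $\frac{\alpha}{4(1-\alpha)}$, and $Z=-\frac9{16}$ otherwise.
\end{itemize}
Then $\Pb(Z\ge-\frac1{16})=\alpha(1+\theta/4)$ and $\Pb(Z=\frac3{16})=\alpha(1-\theta)/4$. By~\eqref{eq:cvar},
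\begin{equation}\label{eq:abs}
 \CVaR_\alpha[Z]=-\frac9{16}+\frac12\min\Big\{1+\frac\theta4,1\Big\}+\frac{1-\theta}{16}=-\frac{|\theta|}{16}.
\end{equation}

Let $L\ge3$ and $\Delta>0$. Put $\delta_0=0$ and $\delta_l=64\cdot2^l\Delta$ for $l\in[L]$, and assume $\delta:=\delta_L\le1/2$. For $z\in\{-1,1\}$, let $\nu_z$ be the law that gives mass $(1+z2^{-l})/(4L)$ to $\delta_l$, $l\in[L]$, and the remaining mass to $0$. Its mean is $\bar d+16z\Delta$, where $\bar d=\sum_l\delta_l/(4L)$.

A \emph{design} is a fixed finite list of groups, each with a label and a size. Several groups may share a label. Given $z$, the data of the design are generated as follows. Each label $j$ receives an independent $d_j\sim\nu_z$. Each group receives an independent uniform sign $s$. A group with label $j$ then yields as many independent observations from $P_{sd_j}$ as its size.

\begin{lemma}[Fixed designs cannot identify $z$]\label{le:test}
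There is an absolute constant $c_1>0$ with the following property. For every design of total size at most $c_1L\log L/(\alpha\Delta^2)$, the laws of the data under $z=1$ and $z=-1$ are within $1/5$ in total variation.
\end{lemma}
\begin{proof}
Consider the groups with one label $j$, of total size $N\ge1$. Let $M_l$ be the probability mass function of their data given $d_j=\delta_l$. Given $z$, the mass function is $\bar M+zE$, where
\[
 \bar M=\frac34M_0+\frac1{4L}\sum_{l=1}^LM_l,\qquad E=\frac1{4L}\sum_{l=1}^L2^{-l}(M_l-M_0).
\]
Write $\norm f_*^2=\sum f^2/\bar M$, with the sum over all outcomes, and let $u_l=\alpha N\delta_l^2$. Under $P_0$, the mean of $(1+\theta X)(1+\theta'X)$ is $1+\alpha\theta\theta'$. If the groups have sizes $n_1,n_2,\dots$, it follows that
\[
 \sum\frac{M_l^2}{M_0}=\prod_a\frac{(1+\alpha\delta_l^2)^{n_a}+(1-\alpha\delta_l^2)^{n_a}}2
 \le\prod_a\cosh(\alpha n_a\delta_l^2)\le\cosh u_l .
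\]
Since $\bar M\ge M_0/2$, we get $\norm{M_l-M_0}_*^2\le2(\cosh u_l-1)\le u_l^2e^{u_l}$. Since also $\bar M\ge M_l/(4L)$, we get $\norm{M_l-M_0}_*^2\le4L+2\le6L$. Using $2^{-l}=64\Delta\sqrt{\alpha N/u_l}$ and the triangle inequality,
\[
 \norm E_*\le\frac{16\Delta\sqrt{\alpha N}}L\sum_{l=1}^L\min\Big\{\sqrt{u_l}\,e^{u_l/2},\sqrt{6L/u_l}\Big\}.
\]
The numbers $u_l$ form a geometric sequence with ratio $4$. Splitting the sum at $u_*=\frac12\log L$ bounds it by
$2\sqrt{u_*}\,L^{1/4}+2\sqrt{6L/u_*}\lesssim\sqrt{L/\log L}$.
The squared Hellinger distance for this label is therefore
\[
 \sum\Big(\sqrt{\bar M+E}-\sqrt{\bar M-E}\Big)^2\le2\norm E_*^2\lesssim\frac{\alpha N\Delta^2}{L\log L}.
\]
Different labels are independent given $z$. Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance~\cite[Section 2.4]{T09}. Summing over the labels proves the lemma.
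\end{proof}

\subsection{The sample complexity}
In a VI, the algorithm chooses its design adaptively, and the labels it meets depend on the unknown parameters. The proof below shows that this freedom is worth only $o(n)$ bits, whereas locating the solution requires a constant fraction of $n$ bits.

\begin{theorem}[Sample complexity of CVaR-based VIs]\label{th:main}
There is an absolute constant $\eps_0>0$ such that, for all $\alpha\in(0,1/2]$, $\eps\in(0,\eps_0]$ and $n\ge\log^2(1/(\alpha\eps))$,
\[
 T^*(n,\alpha,\eps)\asymp\frac{\Lambda(\min\{n,1/\eps\})}{\alpha\eps^2}.
\]
The lower bound holds even for the subclass in which $\HH$ is a cube, $F$ is a gradient, $\xi$ takes finitely many values, and each $C(\cdot,\xi)$ is infinitely differentiable.
\end{theorem}
\begin{proof}
For small $\eps_0$ we have $n\log(2/\eps)\le n^2$, so the upper bound follows from Proposition~\ref{pr:metric}. For the lower bound, set
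\[
 L=\Big\lfloor\frac{\log_2\min\{n,1/\eps\}}{20}\Big\rfloor,\qquad\Delta=4\eps,\qquad
 T=\Big\lfloor\frac{c_1L\log L}{\alpha\Delta^2}\Big\rfloor,\qquad\HH=[-\Delta,\Delta]^n,\qquad\mu=1 .
\]
Below, $o(\cdot)$ refers to $\eps_0\to0$, uniformly over the admissible $(n,\alpha,\eps)$. In this limit $L\to\infty$. Taking $\eps_0$ small, we may assume
\begin{equation}\label{eq:sizes}
 L\ge3,\qquad\delta=256\cdot2^L\eps\le\tfrac12,\qquad\alpha\delta^2T\le8^L,\qquad\log(1+8^LT^2)\lesssim\sqrt n .
\end{equation}
Suppose that an algorithm draws at most $T/4$ samples in expectation and succeeds with probability at least $3/4$ on each instance of the subclass. Stop it after $T$ samples, and pad shorter runs with unused samples. By Markov's inequality, we obtain an algorithm that draws exactly $T$ samples and whose output $\hat h$ is an $\eps$-solution with probability at least $1/2$ on each instance. We show that this is impossible, which proves $T^*\ge T/4$. Let $\hat z\in\{-1,1\}^n$ be the vector of signs of $\hat h$, with zero counted as positive.

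\emph{Step 1: a random map.}
Draw $z$ uniformly from $\{-1,1\}^n$. Given $z$, draw independent $d_{j,i}\sim\nu_{z_i}$ for $j\in[8^L]$ and $i\in[n]$. Let $g_j=(\bar d\mathbf 1-d_j)/16\in\real^n$. Draw independent offsets $w_j$, uniform on $[0,\Delta^2/1000]$, and put
\[
 \phi(h):=\max_j\,(g_j^\top h+w_j).
\]
The \emph{label} $j(h)$ is the smallest maximizing index. Let $\phi_\eta$ be the convolution of $\phi$ with a smooth, symmetric probability density supported in the ball of radius $\eta$, where $0<\eta\le\Delta^2/(1000\sqrt n)$. Define
\[
 f(h):=\phi_\eta(h)+\tfrac12\norm h^2,\qquad F:=\nabla f .
\]
The map $F$ is smooth and $1$-strongly monotone, and $h^*$ minimizes $f$ over $\HH$. Since $\norm{g_j}\le\sqrt n$, we have $|\phi_\eta(h)-\max_jg_j^\top h|\le0.002\Delta^2$.

Given $z$, the entries $g_{j,i}$ are independent, with means $-\Delta z_i$ and variances at most $16\cdot4^L\Delta^2$. Let $\bar g$ be the mean of the $8^L$ vectors $g_j$. By Chebyshev's inequality, the event
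\[
 \max_jg_j^\top z\le-0.99\,n\Delta,\qquad\norm{\bar g+\Delta z}\le0.01\,\Delta\sqrt n
\]
fails with probability $\lesssim32^L/n+2^{-L}=o(1)$. On this event,
\[
 f(\Delta z)\le-0.488\,n\Delta^2,\qquad
 f(h^*)\ge-\tfrac12\norm{\bar g}^2-0.002\Delta^2\ge-0.513\,n\Delta^2 .
\]
Strong convexity then gives $\norm{h^*-\Delta z}^2\le0.05\,n\Delta^2\le n\Delta^2/16$. If moreover $\hat h$ is an $\eps$-solution, then $\norm{\hat h-\Delta z}\le\Delta\sqrt n/2$. Each wrong sign contributes at least $\Delta^2$ to $\norm{\hat h-\Delta z}^2$, so the following event occurs:
\[
 \mathcal E:=\{\hat z\text{ and }z\text{ differ in at most }n/4\text{ coordinates}\}.
\]

\emph{Step 2: an ideal experiment and its realization by smooth costs.}
Call the distinct points queried by the algorithm \emph{sites}, and number them in order of first visit. In the \emph{ideal experiment}, each site $h$ has its own independent uniform sign vector $s\in\{-1,1\}^n$. A query at $h$ generates a vector $X$ with independent entries $X_i\sim P_{s_id_{j(h),i}}$. It converts $X$ entrywise into $Z$ and returns $h+\bar d\mathbf 1/16+Z$. Collect the randomness of the algorithm and of the conversions into a \emph{seed}, independent of everything else. Given the seed, each query and the output are fixed functions of the preceding vectors $X$. In particular, all queries lie in a finite set $\mathcal U$ that depends only on the seed.

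To realize this experiment, take a grid of cubes of side $\eta$ with an independent uniform shift. For each cube $q$ that meets $\HH$, let $j_q$ be the label of its center and let $s_q$ be an independent uniform sign vector. Let $\omega_q:\real^n\to[0,1]$ be smooth, supported in the interior of $q$, and equal to $1$ on the concentric cube of side $\eta(1-\eta)$, which we call the core. All these choices are part of the instance. Let $\xi=(Z_q)_q$ have independent entries, where $Z_{q,i}$ is the cost converted from $P_\theta$ with $\theta=s_{q,i}d_{j_q,i}$. Define
\[
 C(h,\xi):=F(h)+\sum_q\omega_q(h)\big(Z_q+d_{j_q}/16\big).
\]
At most one term of the sum is nonzero at any $h$. By~\eqref{eq:abs}, $\CVaR_\alpha[C_i(h,\xi)]=F_i(h)$. Also $|C_i|\le\Delta+\delta/16+9/16\le1$ on $\HH$. Hence each realization is an instance of the subclass.

The offsets have a density and are independent of the seed and of $d$. Almost surely, then, the maximizer in $\phi$ is unique at each point of $\mathcal U$. With probability tending to one as $\eta\to0$, the points of $\mathcal U$ lie in the cores of distinct cubes, and the label is constant within distance $\eta\sqrt n$ of each of them. On this event,
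$C(h,\xi)=h+\bar d\mathbf 1/16+Z_q$ and $j_q=j(h)$ for $h\in\mathcal U\cap q$. The real and the ideal runs then have the same law, given the seed, $z$, $d$, $w$ and the shift. By Step 1, letting $\eta\to0$, the ideal experiment satisfies
\begin{equation}\label{eq:contra}
 \Pb(\mathcal E)\ge\tfrac12-o(1).
\end{equation}
From now on we work in the ideal experiment with a fixed seed. We show that $\Pb(\mathcal E)=o(1)$, uniformly in the seed.

\emph{Step 3: few sites reveal their signs.}
Let $S_a\in\real^n$ be the running sum of the vectors $X$ generated at site $a$, and let $j$ be the label of this site. Condition on $(z,d,w)$ and on all past vectors $X$. By Bayes' rule, the signs at site $a$ are independent, with means $\tanh(S_{a,i}\operatorname{artanh}d_{j,i})$. The next vector generated there thus has independent entries with laws $P_{\theta_i}$, where
\begin{equation}\label{eq:theta}
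 \theta_i=d_{j,i}\tanh(S_{a,i}\operatorname{artanh}d_{j,i}),\qquad|\theta_i|\le2\delta^2|S_{a,i}| .
\end{equation}
Put $R=n/(16^L\delta^2)$, and call site $a$ \emph{heavy} if $\norm{S_a}^2>R$ at some time of the run. While $\norm{S_a}^2\le R$, a query at $a$ increases $\norm{S_a}^2$ in conditional expectation by
\[
 \sum_i(\alpha+2\alpha\theta_iS_{a,i})\le\alpha n+4\alpha\delta^2R\le2\alpha n .
\]
Stop each $S_a$ when its squared norm first exceeds $R$. After $T$ queries, the squared norms of the stopped sums have total expectation at most $2\alpha nT$. By~\eqref{eq:sizes}, the expected number of heavy sites is at most $2\alpha nT/R\le2\cdot2^{7L}$. So there are at most $2^{8L}$ heavy sites, except with probability $2^{1-L}$.

The \emph{pattern} of a run lists, for each heavy site, its number, its label, and the total number of queries made there. Let $\mathcal P$ be the set of possible patterns with at most $2^{8L}$ entries. Since $2^{8L}\le n^{2/5}$, \eqref{eq:sizes} gives
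\begin{equation}\label{eq:patterns}
 |\mathcal P|\le(1+8^LT^2)^{2^{8L}}=e^{o(n)}.
\end{equation}

\emph{Step 4: reduction to a fixed design.}
Fix $\pi\in\mathcal P$, and let $\mathcal E_\pi$ be the event that $\mathcal E$ occurs and the pattern is $\pi$. We define a second law $\Qb_\pi$ for $(z,d,w)$ and the $T$ vectors $X$. The triple $(z,d,w)$ keeps its law. At a site whose number is listed in $\pi$, the vectors are generated as before, but with the label listed in $\pi$. At all other sites, the entries of $X$ are independent with law $P_0$.

On $\mathcal E_\pi$, the listed labels are the true ones, and the unlisted sites satisfy $\norm{S_a}^2\le R$ at all times. On this event the density of $\Pb$ with respect to $\Qb_\pi$ therefore equals
\[
 \ell:=\prod\;\prod_{i=1}^n(1+\theta_iX_i).
\]
Here $\theta_i$ is given by~\eqref{eq:theta}, and the outer product runs over the queries made at an unlisted site $a$ with $\norm{S_a}^2\le R$ just before the query. This formula defines $\ell$ also outside $\mathcal E_\pi$. Under $\Qb_\pi$, each factor of the outer product has conditional second moment $\prod_i(1+\alpha\theta_i^2)\le\exp(4\alpha\delta^4R)$. By~\eqref{eq:sizes},
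\begin{equation}\label{eq:second}
 \Eb_{\Qb_\pi}\ell^2\le\exp(4\alpha\delta^4RT)\le\exp(4n2^{-L}).
\end{equation}

Under $\Qb_\pi$ we may generate in advance the listed number of vectors for each listed site. Call these the \emph{data}. We may also generate in advance the $P_0$-vectors for the other sites. They are independent of $z$ and of the data, and we condition on them. On $\mathcal E_\pi$, the vector $\hat z$ coincides with a function $\tilde z$ of the data: simulate the algorithm, and return $\mathbf 1$ if it requests more vectors than are listed.

The pairs formed by $z_i$ and the $i$-th coordinate of the data are independent over $i\in[n]$. Each pair comes from a design of total size at most $T$. Let $e_i$ be the smaller of the two posterior probabilities of $z_i$ given the data. The $e_i$ are independent, and $\Eb e_i\ge(1-\frac15)/2=\frac25$ by Lemma~\ref{le:test}. If $N_{\rm err}$ counts the coordinates where $\tilde z$ and $z$ differ, then
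\begin{equation}\label{eq:fixed}
 \Qb_\pi(\mathcal E_\pi)\le2^{n/4}\,\Eb_{\Qb_\pi}2^{-N_{\rm err}}
 \le2^{n/4}\prod_{i=1}^n\Eb\Big(1-\frac{e_i}2\Big)\le2^{n/4}\Big(\frac45\Big)^n\le e^{-n/25}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:second} and \eqref{eq:fixed} give $\Pb(\mathcal E_\pi)\le\exp(2n2^{-L}-n/50)$. Together with Step 3 and~\eqref{eq:patterns}, this yields
\[
 \Pb(\mathcal E)\le2^{1-L}+\exp\big(o(n)-n/50\big)=o(1).
\]
For small $\eps_0$ this contradicts~\eqref{eq:contra}, and the proof is complete.
\end{proof}

\begin{remark}[Consequences of Theorem~\ref{th:main}]
By~\eqref{eq:plug}, estimating $F$ at one point to accuracy $\eps\sqrt n$ takes $\lesssim1/(\alpha\eps^2)$ samples in every dimension. Solving the VI is thus harder by an unbounded factor. No such factor occurs in the risk-neutral case $\alpha=1$, where a single sample is unbiased and standard SA needs $\lesssim\eps^{-2}$ samples. If $n\ge1/\eps$ in addition to the hypotheses of the theorem, then the projected algorithm~\eqref{eq:proj} is already optimal.

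The theorem also applies to the gap. Taking $u=(h+h^*)/2$ and using~\eqref{eq:strong} gives $\Gap(h)\ge\mu\norm{h-h^*}^2/4$ for $h\in\HH$. The hard instances have $\mu=1$ and $D=8\eps\sqrt n$, so every feasible point with gap at most $\eps D\sqrt n/32$ is an $\eps$-solution. Hence, for the same range of $n$, the sample bound implied by Proposition~\ref{pr:proj}(iii) is optimal for monotone problems.
\end{remark}

\section{Conclusions}
We have shown that CVaR-based variational inequalities with bounded costs and a continuous, strictly monotone map can be solved exactly in the limit with one sample per iteration in expectation. Under strong monotonicity we have determined their sample complexity, including its logarithmic and doubly logarithmic factors. The upper bounds hold in every dimension and at every risk level. The matching lower bound is proved for $\alpha\le1/2$ and $n\ge\log^2(1/(\alpha\eps))$, and we do not determine the exact order outside this range. The hard costs are smooth, but their derivatives are not uniformly bounded, so the lower bound makes no claim about classes with a prescribed modulus of continuity. The numerical constants were chosen to keep the proofs short and would need tuning in an implementation.

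\end{document}
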